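# Merging Confidence and Risk in Strategy Synthesis for Partially-known Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller synthesized from data can fail because the noise is unlucky or because the dataset was. Jackson, Laurenti, Frew and Lahijanian merge the two into one probability by placing the confidence of Gaussian process regression inside an interval Markov decision process (IMDP). We ask whether such a merge can be valid, and what the best one is. We show by example that theirs is not valid. We then keep one IMDP for each confidence parameter $\delta$ and *clip* the future risk at $\delta$ in the Bellman backup. For dynamics of bounded kernel norm and sub-Gaussian noise, this gives a strategy and a number $V$ for any LTL$_f$ specification. For every $\alpha$, the probability of reporting $V\le\alpha$ and then violating the specification is at most $2\alpha$.

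The number $V$ never exceeds the usual confidence-plus-risk bound on the same abstraction, even with the confidence tuned in hindsight, and it can be of the order of that bound's square. Among sound monotone backup rules that keep one number per state, clipping is the least rule that is exact on one-step problems. Its worst-case value $2\sqrt c-c$, where $c$ is the ideal certificate, is the best possible for any sound rule of this type.

## 1 Introduction

Guarantees for learned systems involve two probabilities. The *confidence* concerns the dataset and says whether the model is right. The *risk* concerns the future noise and says whether a run violates its specification. A user who must decide whether to deploy a controller needs one number. Work [1] provides one for switched stochastic systems. It learns the dynamics by Gaussian process (GP) regression, selects an error radius for each transition, and multiplies the confidence of that radius into the transition bounds of an IMDP. Each state can thus use as much confidence as its margin allows. This raises the question of *how confidence can be merged into a dynamic program correctly, and at what least cost*.

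Most data-driven methods avoid the question. They fix $\delta$, build an uncertain model that is correct with confidence $1-\delta$, and compute its robust risk $R_\delta$, e.g., [2, 3]. Recent work that allows adaptive sampling [4] or chance constraints [5] keeps this structure. The overall failure bound is then $\delta+(1-\delta)R_\delta$. Every model inside the confidence set counts fully, and every model outside it counts as certain failure.

The obstacle to merging is that the learning error is drawn only once. Treating it as fresh at each step is known to understate the uncertainty of GP trajectories [6]. Work [7] averages nested uncertainty sets in the backup, but assumes independence across states. For a transition kernel drawn once, the only nonconstant monotone law-invariant criteria with an exact Bellman equation are the worst case and the best case [8]. We therefore look for a recursion that gives a tight upper bound.

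For one-shot decisions, the e-posterior [9] weights the loss of each model by its plausibility and takes a supremum. The resulting guarantees are the E-certificates of [10]. Our notion of validity and our ideal certificate come from these works. The search for a tightest recursive bound on a static criterion follows [11], which treats coherent risk measures. When the uncertainty only concerns which successors are possible, our operator reduces to the possibilistic backup of [12].

The main contribution of this work is the clipped Bellman operator, with the following results.

- The bound of [1] is not valid, even on average over datasets (Proposition 1).
- Clipping gives one strategy whose robust risk is at most $V/\delta$ at all levels $\delta$ simultaneously, and hence a valid certificate (Theorem 1).
- The value $V$ is at most every fixed-confidence bound on the same abstraction, and can be quadratically smaller (Theorem 2).
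- No sound monotone scalar backup rule improves on clipping, either pointwise or in the worst case (Theorem 3).

We also study a scalar system with an unknown offset and $m$ samples, as the target risk tends to zero. Clipping needs $\sqrt{1+1/m}$ times the safety margin of the known system, which is statistically optimal. Every fixed-confidence method, whatever its abstraction, needs the factor $1+1/\sqrt m$ (Proposition 3).

## 2 Problem Formulation

As in [1], consider the process
$$x_{k+1}=f_{u_k}(x_k)+g_{u_k}(x_k)+v_k, \tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k$ belongs to a finite set of modes $U$. The functions $f_u$ are known and continuous, and the $g_u$ are unknown. The noise is i.i.d. with a known law, and each component satisfies $E[e^{tv^{(i)}}]\le e^{\theta^2t^2/2}$ for all real $t$.

**Assumption 1.** A compact set $X$, a continuous kernel $\kappa$ and a constant $B$ are given. Each component $g_u^{(i)}$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $\kappa$ on $X$.

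The dataset $D$ consists of $m$ transitions $(x_j,u_j,x_j^+)$ with $x_j\in X$, each generated with fresh noise. The pair $(x_j,u_j)$ may depend on earlier samples, and $m$ may be an almost surely finite stopping time.

The specification $\varphi$ is a formula of linear temporal logic over finite traces (LTL$_f$) [13], whose propositions are regions of $X$. A path satisfies $\varphi$ if some finite prefix stays in $X$ and has a trace that satisfies $\varphi$. For a switching strategy computed from $D$, the *risk* $r(x)$ is the probability that a new run of Process (1) from $x$ does not satisfy $\varphi$. All data-dependent quantities are assumed measurable.

**Definition 1 (Valid Certificate).** A strategy and a function $V:X\to[0,1]$, both computed from $D$, form a *$C$-valid certificate* if, for every $g$ satisfying Assumption 1,
$$E_D\Big[\sup_{x\in X} r(x)/V(x)\Big]\le C,\qquad\text{where } 0/0=0.$$

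Validity lets one treat $CV$ as a failure probability. For any fixed $\alpha$ and any $x_0$, possibly chosen after seeing $D$,
$$P[V(x_0)\le\alpha\text{ and the run violates }\varphi]=E_D\big[r(x_0)\mathbf 1_{V(x_0)\le\alpha}\big]\le C\alpha. \tag{2}$$

**Problem 1 (Certified Synthesis).** Find a dynamic program on a finite abstraction of Process (1) that returns a valid certificate with $V$ as small as possible.

*Overview of the Approach.* We keep the regression bounds for all confidence levels, which gives a nested family of IMDPs. The true system lies in the member indexed by a hidden random level $\Delta$ with $E[1/\Delta]\le2$. We then synthesize one strategy whose risk is at most $V/\delta$ in the member indexed by $\delta$, for every $\delta$.

## 3 Preliminaries

### 3.1 Gaussian Process Regression

Fix $\lambda>0$ and $\tau\ge0$ before sampling. For the samples in mode $u$, let $K_u$ be the kernel matrix, $k_u(x)$ the vector of values $\kappa(x,x_j)$, and $y_u^{(i)}$ the vector of $i$-th components of $x_j^+-f_u(x_j)$. Define
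$$\hat g_u^{(i)}(x)=k_u(x)^T(K_u+\lambda I)^{-1}y_u^{(i)},\qquad \sigma_u^2(x)=\kappa(x,x)-k_u(x)^T(K_u+\lambda I)^{-1}k_u(x),$$
$$\gamma_u=\tfrac12\ln\det(I+K_u/\lambda),\qquad \beta_u(\delta)=B+\frac{\theta}{\sqrt\lambda}\sqrt{2\big(\gamma_u+\tau+\ln(n|U|/\delta)\big)}.$$

The following lemma is the self-normalized bound of [14, 15]. We repeat its proof because we need the expectation bound that precedes the usual tail bound.

**Lemma 1.** There is a random variable $\Delta\in(0,1]$ with $E[1/\Delta]\le1+e^{-\tau}$ and $P[\Delta<\delta]\le\delta$ for all $\delta\in(0,1]$, such that
$$|g_u^{(i)}(x)-\hat g_u^{(i)}(x)|\le\beta_u(\Delta)\sigma_u(x)\quad\text{for all }x\in X,\ u,\ i.$$

*Proof.* Fix $u$ and $i$, and let $v$ be the vector of $i$-th noise components in mode $u$. Let $\xi$ be a measurable centered GP with covariance $\kappa/(\lambda\theta^2)$, independent of the data. Given $\xi$, the running product of $\exp(\xi(x_j)v_j-\theta^2\xi(x_j)^2/2)$ over the samples in mode $u$ is a nonnegative supermartingale. Stopping at $m$ and integrating over $\xi$ gives $E[M_{u,i}]\le1$, where
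$$M_{u,i}=\exp\Big(\frac{v^TK_u(K_u+\lambda I)^{-1}v}{2\theta^2}-\gamma_u\Big).$$

Let $Z$ evaluate an RKHS function at these sample points, and let $A=Z^*Z+\lambda I$. Then
$$\hat g_u^{(i)}-g_u^{(i)}=A^{-1}(Z^*v-\lambda g_u^{(i)}),\qquad \sigma_u^2(x)=\lambda\|\kappa(x,\cdot)\|_{A^{-1}}^2,$$
and $\|Z^*v\|_{A^{-1}}^2=2\theta^2(\gamma_u+\ln M_{u,i})$. By Cauchy–Schwarz, the error at $x$ is at most
$$\sigma_u(x)\Big(B+\theta\lambda^{-1/2}\sqrt{2(\gamma_u+\ln M_{u,i})}\Big).$$

Let $\bar M$ be the average of all the $M_{u,i}$, and set $\Delta=\min(1,e^\tau/\bar M)$. Then $M_{u,i}\le n|U|e^\tau/\Delta$, which gives the error bound. The other claims follow from $1/\Delta\le1+e^{-\tau}\bar M$ and Markov's inequality. ∎

For $\tau=1$ and $\lambda\ge1$, $\beta_u$ is at most the radius of [15, Theorem 2] with a union bound over the regressions, and $1+e^{-\tau}<1.37$.

### 3.2 Graded Interval Markov Decision Processes

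**Definition 2 (Graded IMDP).** A *graded row* is a family $\Gamma=(\Gamma_\delta)_{\delta\in(0,1]}$ of nonempty sets of distributions on a finite set of successors. Each set is given by interval bounds, and $\Gamma_\delta\subseteq\Gamma_{\delta'}$ whenever $\delta'\le\delta$. A *graded IMDP* has a finite state set $S$, a finite action set $U$, a graded row $\Gamma(s,u)$ for each state and action, and a set $S_F$ of absorbing accepting states.

Each *level* $\delta$ gives an ordinary IMDP [16]. Write $Pw=\sum_jP_jw_j$, and let $V_0$ be the indicator of $S\setminus S_F$. For a stationary strategy $\pi$, robust value iteration is
$$R^\pi_{\delta,0}=V_0,\qquad R^\pi_{\delta,k+1}(s)=\sup_{P\in\Gamma_\delta(s,\pi(s))}PR^\pi_{\delta,k}.$$
The iterates decrease to $R^\pi_\delta$, the worst-case probability of never reaching $S_F$. Minimizing over actions in each step defines $R^*_{\delta,k}$ and $R^*_\delta$. The *ideal certificate* is
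$$c(s)=\sup_{\delta\in(0,1]}\delta R^*_\delta(s).$$
No number $V<c(s)$ can bound the robust risk by $V/\delta$ at all levels, even for a controller that is told the level.

## 4 IMDP Abstraction

### 4.1 States and Actions

Partition $X$ into finitely many measurable cells that respect the regions of $\varphi$, and add the cell $q_{\rm out}=\mathbb R^n\setminus X$. Take a deterministic finite automaton for $\varphi$ [13]. A state of the abstraction is a cell together with the automaton state reached after reading its label. States with an accepting automaton state form $S_F$ and are made absorbing. A move from any other state to $q_{\rm out}$ leads to an absorbing rejecting state. The actions are the modes. A stationary strategy is applied to Process (1) by tracking the current cell and automaton state.

### 4.2 Confidence as a Transition Probability

We recall the bounds of [1, Theorem 1 and Corollary 1] for one mode, $n=1$ and noise bounded by $\eta$. Let $e(\epsilon)$ be the probability that $\sup_q|g-\hat g|>\epsilon$, or an upper bound on it, and let $Im(q)=(f+\hat g)(q)$.

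- If $Im(q)$ lies in $q'$ at distance more than $\epsilon+\eta$ from its boundary, the transition from $q$ to $q'$ has lower bound $1-e(\epsilon)$.
- If $Im(q)$ lies in $X$ at distance more than $\epsilon+\eta$ from its boundary, the transition to $q_{\rm out}$ has upper bound $e(\epsilon)$.

In each case $\epsilon$ is taken as large as possible. Let $\check p$ be the resulting lower bound on the satisfaction probability.

**Proposition 1.** There are scalar one-mode instances with $\varphi=\mathcal F\,Des$ (eventually reach $Des$) and $r(0)=1$ for which the following hold.

(a) If $e$ is the exact probability, then in one instance $\check p(0)=1$ with probability at least $1/4$.

(b) If $e$ is the bound from Lemma 1, there is $\rho_0>0$ such that, for every $\alpha>0$, some instance has $\check p(0)\ge1-\alpha$ with probability at least $\rho_0$.

Hence, in neither case is $1-\check p$ a $C$-valid certificate for a universal constant $C$.

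*Proof.* Let $f=g=0$, let $v=\pm1$ with equal probabilities, and let $\eta=1$. Take $X=[-L,L]$ with $L>7$ and the cells $q=[-L,2)$ and $Des=[2,L]$. A run from $0$ never reaches $Des$.

Let $\kappa(x,x')=\phi(x)\phi(x')$, where $\phi=5(m+\lambda)/m$ on $(-\infty,2]$, $\phi=1$ on $[3,\infty)$, and $\phi$ is linear in between. Take all $m$ samples at $x=3$. On $q$, the estimate $\hat g$ is five times the sample mean of the noise. Thus $Im(q)=\{5\}$ with probability $2^{-m}$.

On this event, each step from $q$ reaches $Des$ with probability at least $1-e(1)$ and leaves $X$ with probability at most $e(L-7)$. If $e(1)\le1/2$, then $1-\check p(0)\le2e(L-7)$.

For (a), take $m=2$ and $L=12$, so that $e(1)=1/2$ and $e(5)=0$. For (b), on $q$ we have $\sigma=O(m^{-1/2})$ and $\beta(1/2)=O(\sqrt{\ln m})$, independently of $L$. Fix $m$ with $e(1)\le1/2$, set $\rho_0=2^{-m}$, and let $L\to\infty$. The last claim follows from (2). ∎

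In particular, the correctness theorem of [1] does not hold as stated. The IMDP may retry until the regression is right, whereas the system keeps the same error forever.

### 4.3 Graded Transition Probability Bounds

We keep the levels separate. Let
$$Y_\delta(q,u)=\{y:\ \|y-f_u(x)-\hat g_u(x)\|_\infty\le\beta_u(\delta)\sigma_u(x)\text{ for some }x\in q\}.$$
At level $\delta$, the transition from $q$ to $q'$ under $u$ receives the interval
$$\Big[\inf_{y\in Y_\delta(q,u)}P[y+v\in q'],\ \sup_{y\in Y_\delta(q,u)}P[y+v\in q']\Big].$$
Any wider intervals that are nested in $\delta$ may be used instead. This defines a graded IMDP. By Lemma 1, from every point of every cell, the true distribution of the next abstract state belongs to the corresponding row at level $\Delta$.

## 5 Strategy Synthesis

### 5.1 The Clipped Operator

For a graded row $\Gamma$ and successor values $w_j\in[0,1]$, define
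$$\operatorname{clip}(\Gamma,w)=\sup_{\delta\in(0,1]}\ \sup_{P\in\Gamma_\delta}\ \sum_jP_j\min(w_j,\delta). \tag{3}$$
The adversary may use a model of any level $\delta$, but each outcome is then worth at most $\delta$. Set
$$\mathcal B^\pi V(s)=\operatorname{clip}(\Gamma(s,\pi(s)),V),\qquad \mathcal BV(s)=\min_u\operatorname{clip}(\Gamma(s,u),V).$$
Both operators are monotone and nonexpansive in the supremum norm, and they preserve the set $\{0\le V\le V_0\}$. Their iterates $V_k^\pi$ and $V_k$ from $V_0$ therefore decrease to limits $V^\pi$ and $V^*$, with $V^*\le V^\pi$.

### 5.2 Synthesis

A standard vanishing-discount argument gives an optimal strategy.

**Lemma 2.** Some stationary strategy $\pi^*$ satisfies $V^{\pi^*}=V^*$.

*Proof.* For $\zeta\in(0,1)$, the map $\mathcal B_\zeta V=\zeta V_0+(1-\zeta)\mathcal BV$ is a contraction on $\{0\le V\le V_0\}$. It satisfies $\mathcal B\le\mathcal B_\zeta\le\mathcal B+\zeta$ there. Its fixed point $W_\zeta$ thus obeys $V^*\le W_\zeta\le V_k+k\zeta$ for every $k$, so $W_\zeta\to V^*$ as $\zeta\to0$.

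Let $\pi_\zeta$ attain the minimum in $\mathcal BW_\zeta$. Then $W_\zeta$ is also the fixed point of the contraction $\zeta V_0+(1-\zeta)\mathcal B^{\pi_\zeta}\ge\mathcal B^{\pi_\zeta}$, so $V^{\pi_\zeta}\le W_\zeta$. There are finitely many stationary strategies, so $\pi_\zeta$ is optimal for all small $\zeta$. ∎

In computation, finitely many levels suffice. Fix $\rho>1$ and an integer $L\ge1$. At non-absorbing states, set $\Gamma'_\delta=\Gamma_{\rho^{-l}}$ for $\delta\in(\rho^{-l},\rho^{1-l}]$ and $l=1,\dots,L$, and allow all distributions for $\delta\le\rho^{-L}$.

**Proposition 2.** The clipped value $V'$ of $\Gamma'$ satisfies $V^*\le V'\le\rho V^*+\rho^{-L}$.

*Proof.* The first inequality holds because $\Gamma_\delta\subseteq\Gamma'_\delta$. For the second, suppose $V'_k\le\rho V_k+\rho^{-L}$. Levels $\delta\le\rho^{-L}$ contribute at most $\rho^{-L}$ to (3). At any other level, each $P\in\Gamma'_\delta$ lies in $\Gamma_{\delta/\rho}$, and
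$$P\min(V'_k,\delta)\le\rho P\min(V_k,\delta/\rho)+\rho^{-L}\le\rho\operatorname{clip}(\Gamma,V_k)+\rho^{-L}.$$
Minimizing over actions completes the induction. ∎

The error does not grow with the horizon. On each interval of levels, the supremum in (3) is attained at the right endpoint. One clipped backup therefore costs $L+1$ ordinary IMDP backups on the same state space.

### 5.3 Correctness

**Theorem 1.** In every graded IMDP, every stationary strategy $\pi$ satisfies
$$R^\pi_\delta\le V^\pi/\delta\qquad\text{for all }\delta\in(0,1]. \tag{4}$$
For the abstraction of Section 4.3, let $V(x)$ be the value of $V^*$ at the initial abstract state of $x$. Under Assumption 1, $\pi^*$ and $V$ form a $(1+e^{-\tau})$-valid certificate.

*Proof.* We show that $\delta R^\pi_{\delta,k}\le\min(V^\pi_k,\delta)$. This is an equality for $k=0$. If it holds for $k$, then
$$\delta R^\pi_{\delta,k+1}(s)\le\sup_{P\in\Gamma_\delta(s,\pi(s))}P\min(V^\pi_k,\delta).$$
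The right side is at most $\delta$ and at most $V^\pi_{k+1}(s)$. Letting $k\to\infty$ proves (4).

Now fix the dataset. The true distribution of the next abstract state always lies in the row at level $\Delta$. By induction, the probability that Process (1) has not satisfied $\varphi$ within $k$ steps is at most $R^{\pi^*}_{\Delta,k}$ at its abstract state. Hence $r(x)\le V(x)/\Delta$ for all $x$, and Lemma 1 gives $E[\sup_x r(x)/V(x)]\le1+e^{-\tau}$. ∎

The variable $\Delta$ does not depend on the partition or the formula, so both may be chosen after seeing the data. One may also keep sampling until $V$ is small, up to a finite budget.

The proof of (4) uses only that the sets are nested. It therefore applies to other abstractions for which one only knows that level $\delta$ is correct with probability at least $1-\delta$. Taking $\delta=\alpha/y$ gives $P[V\le\alpha,\ r>y]\le\min(1,\alpha/y)$. Integrating over $y\in(0,1]$ gives (2) with $\alpha\ln(e/\alpha)$ in place of $C\alpha$.

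### 5.4 Comparison with Fixed Confidence

Let $\Psi(c)=2\sqrt c-c$. This function is increasing and concave on $[0,1]$, with inverse $\Psi^{-1}(p)=(1-\sqrt{1-p})^2$.

**Theorem 2.** At every state of every graded IMDP,
$$c\ \le\ V^*\ \le\ \inf_\delta\big[\delta+(1-\delta)R^*_\delta\big]\ \le\ \Psi(c).$$
For every $c\in(0,1)$, there is a one-step model in which $V^*=c$ and the infimum equals $\Psi(c)$.

*Proof.* The first inequality follows from (4) and Lemma 2. For the second, fix $\delta$. Levels below $\delta$ contribute at most $\delta$ to (3), and the other levels use distributions in $\Gamma_\delta$. Thus
$$\operatorname{clip}(\Gamma,w)\le\max\Big(\delta,\ \sup_{P\in\Gamma_\delta}Pw\Big). \tag{5}$$
Induction with (5) gives $V_k\le\delta+(1-\delta)R^*_{\delta,k}$. For the third inequality, use $R^*_\delta\le c/\delta$ with $\delta=\sqrt c$, or let $\delta\to0$ if $c=0$.

Finally, let $E_c$ be the model that rejects with a probability in $[0,\min(1,c/\delta)]$ at level $\delta$, and otherwise accepts. Its ideal certificate and clipped value are both $c$. The expression in the infimum equals $1$ for $\delta\le c$ and $\delta+c/\delta-c$ otherwise. Its minimum is $\Psi(c)$. ∎

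With $\tau=0$, the failure bound $2V^*$ is thus never more than twice the best fixed-confidence bound, and it can be about half its square.

Inequality (5) also shows how to repair [1]. Choose any level $\delta(s,u)$ for each row, send that much probability to the rejecting state, and distribute the rest according to $\Gamma_{\delta(s,u)}$. The robust risk of $\pi$ in this IMDP is at least $V^\pi$, so it is valid. However, it pays for the confidence at every step.

### 5.5 Optimality

We now ask whether another recursion could do better. A *rule* is a function $J(\Gamma,w)\in[0,1]$ of a graded row and its successor values that is nondecreasing in $w$. We assume no continuity, convexity or computability.

A *tree* is a one-action graded IMDP on a finite rooted tree with absorbing leaves. Accepting leaves have value $0$ and rejecting leaves have value $1$. Applying $J$ at every inner node gives a root value $J[T]$. Write $R_\delta(T)$ and $c(T)$ for the robust risk and the ideal certificate at the root.

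The rule is *sound* if $J[T]\ge c(T)$ for all trees, which is exactly property (4). It is *one-step exact* if equality holds for all trees of depth one. Clipping is sound by Theorem 1. It is one-step exact because $\min(w,\delta)=\delta w$ for $w\in\{0,1\}$.

**Theorem 3.** Let $J$ be a sound rule.

(a) If $J$ is one-step exact, then $J\ge\operatorname{clip}$ everywhere. If $J\le\operatorname{clip}$ everywhere, then $J=\operatorname{clip}$.

(b) For all $a,\epsilon\in(0,1)$, there is a tree $T$ with $0<c(T)\le a$ and
$$J[T]\ge\frac{2\sqrt{c(T)}-c(T)}{1+2\epsilon}.$$

*Proof of (a).* Given $\Gamma$ and $w$, let $T$ have root row $\Gamma$, with the model $E_{w_j}$ from the previous proof at successor $j$. Exactness gives $J[E_{w_j}]=w_j$. Therefore
$$J(\Gamma,w)=J[T]\ge c(T)=\sup_\delta\ \delta\sup_{P\in\Gamma_\delta}\sum_jP_j\min(1,w_j/\delta)=\operatorname{clip}(\Gamma,w).$$
A sound rule below $\operatorname{clip}$ is one-step exact, which gives the second claim.

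*Proof of (b).* We use two ways of adding a root above a tree $T$.

- The *gate* $G_tT$ has two successors, $T$ and an accepting leaf. At levels $\delta\le t$ every distribution is allowed, and at levels $\delta>t$ it moves to the leaf. Thus $R_\delta(G_tT)=R_\delta(T)\mathbf 1_{\delta\le t}$.
- The *leak* $HT$ moves to $T$ with probability $e^{-h}$ and otherwise to a rejecting leaf, at every level. The constant $h>0$ is fixed below.

*Step 1: Gates do not reduce the value much.* Let
$$p(t)=\inf\{J[T]:R_t(T)=1\}.$$
Soundness gives $p(t)\ge t$. Since $R_\delta$ is nonincreasing in $\delta$, the function $p$ is nondecreasing. Moreover,
$$J[T]>p(t)\quad\Longrightarrow\quad J[G_tT]\ge p(t). \tag{6}$$
To see this, choose $T'$ with $R_t(T')=1$ and $J[T']<J[T]$. Then $R_t(G_tT')=1$, and monotonicity gives $J[G_tT]\ge J[G_tT']\ge p(t)$.

If $p(a)=1$, the gate $G_a$ above a rejecting leaf has $c=a$ and $J$-value $1$, which proves (b). Assume from now on that $p(a)<1$.

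*Step 2: A chain of gates and leaks.* Fix a large integer $N$. Set $h=N^{-2}$, $t_i=ia/N$, $p_0=0$, and $p_i=p(t_i)$ for $1\le i\le N$. Let $b_k$ be the $J$-value of $k$ leaks above an accepting leaf. Then $b_0=0$, and soundness gives $b_k\ge1-e^{-kh}$.

Let $k_i$ be the largest $k$ with $b_k\le p_i$. These integers are finite and nondecreasing, and $k_0=0$. With $\ell(p)=-\ln(1-p)$, they satisfy $hk_i\le\ell(p_i)$. Starting from an accepting leaf $T_0$, define
$$T_i=G_{t_i}H^{k_i-k_{i-1}+1}T_{i-1}.$$

We claim that $J[T_i]\ge p_i$. If $J[T_{i-1}]\ge p_{i-1}\ge b_{k_{i-1}}$, then by monotonicity the added leaks raise the value to at least $b_{k_i+1}>p_i$. Now (6) completes the induction.

*Step 3: Choosing where to stop.* Let $j\in\{0,\dots,N\}$ maximize $(1+\epsilon)\ell(p_j)-hk_j$. The value at $N$ is at least $\epsilon\ell(a)$. Hence $j\ge1$ and $\ell(p_j)\ge\epsilon\ell(a)/2$, so $p_j$ is bounded away from zero independently of $N$. For $1\le i\le j$, maximality and $p_{i-1}\ge t_{i-1}$ give
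$$h(k_j-k_{i-1})\le(1+\epsilon)\big(\ell(p_j)-\ell(t_{i-1})\big). \tag{7}$$

*Step 4: Bounding the ideal certificate.* At levels above $t_j$, the tree $T_j$ has risk zero. At a level $\delta\in(t_{i-1},t_i]$ with $i\le j$, the subtree $T_{i-1}$ has risk zero, and at most $k_j-k_{i-1}+N$ leaks lie above it. By (7) and the inequality $1-e^{-(1+\epsilon)y}\le(1+\epsilon)(1-e^{-y})$ for $y\ge0$,
$$R_\delta(T_j)\le(1+\epsilon)\frac{p_j-t_{i-1}}{1-t_{i-1}}+\frac1N.$$
For $0\le t\le p<1$, the arithmetic–geometric mean inequality gives
$$\frac{t(p-t)}{1-t}=2-p-(1-t)-\frac{1-p}{1-t}\le\Psi^{-1}(p).$$
Since $\delta\le t_{i-1}+1/N$, for large $N$ we obtain
$$c(T_j)\le(1+\epsilon)\Psi^{-1}(p_j)+2/N\le(1+2\epsilon)\Psi^{-1}(p_j).$$
Concavity of $\Psi$ now yields $\Psi(c(T_j))/(1+2\epsilon)\le p_j\le J[T_j]$. Finally, the top gate gives $c(T_j)\le t_j\le a$, and the leak below it gives $c(T_j)>0$. ∎

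Theorems 2 and 3 determine the worst-case price of carrying one number per state, including its constant. The lower bound concerns rules that must be sound on all graded trees. It does not exclude better methods that store more per state or exploit a particular noise law.

## 6 Case Studies

Both case studies are solved analytically.

### 6.1 A System with an Unknown Offset

Let $x_{k+1}=g+v_k$, where $v_k\sim\mathcal N(0,1)$ and $g\in[-d,d]$ is an unknown constant. The specification is to remain in $X=[-d,d]$ for $K\ge1$ steps. Both $K$ and the sample size $m\ge1$ are fixed. We use the single cell $X$, with $\kappa\equiv1$, $B=d$, $\lambda=d^{-2}$ and $\tau=0$.

A $C$-valid certificate reports the failure bound $CV$. A *fixed-confidence method* is any procedure that, for a $\delta$ chosen in advance, outputs $\bar r$ with $P[r\le\bar r]\ge1-\delta$ for every $g\in[-d,d]$. It reports $\delta+(1-\delta)\bar r$. A method *certifies* $\alpha$ if, when $g=0$, it reports at most $\alpha$ with probability at least $1/2$. If $g=0$ were known, the required half-width would be asymptotic to $z_\alpha=\sqrt{2\ln(1/\alpha)}$.

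**Proposition 3.** As $\alpha\to0$:

(a) clipping certifies $\alpha$ with $d=(\sqrt{1+1/m}+o(1))z_\alpha$;

(b) every valid certificate needs $d\ge(\sqrt{1+1/m}-o(1))z_\alpha$;

(c) every fixed-confidence method needs $d\ge(1+1/\sqrt m-o(1))z_\alpha$.

*Proof.* (a) When $g=0$, we have $|\hat g|\le1$ with probability more than $1/2$. Write $\delta=e^{-b^2/2}$ with $b\ge0$. The error radius at this level is at most $(1+\sqrt{\ln(1+md^2)}+b)/\sqrt m$. Put $d'=d-2-\sqrt{\ln(1+md^2)}$, so that $d'/d\to1$. On the event $|\hat g|\le1$, the one-step exit probability at level $\delta$ is at most $e^{-y^2/2}$, where $y=\max(0,d'-b/\sqrt m)$.

By Cauchy–Schwarz, $d'\le\sqrt{1+1/m}\sqrt{b^2+y^2}$. Each clipped backup adds at most $\sup_b e^{-(b^2+y^2)/2}$ to the value. For $d'\ge0$, this gives
$$V^*\le K\exp\Big(-\frac{d'^2}{2(1+1/m)}\Big),$$
which proves (a).

For (b) and (c), let $\bar\Phi$ be the standard normal tail. By the Neyman–Pearson lemma, an event of probability at least $1/2$ under offset $0$ has probability at least $\bar\Phi(g\sqrt m)$ under offset $g>0$. Under that offset, the risk is at least $\bar\Phi(d-g)$.

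(b) By (2), certifying $\alpha$ requires $\bar\Phi(g\sqrt m)\bar\Phi(d-g)\le\alpha$. Take $g=d/(m+1)$ and use $\ln\bar\Phi(y)\sim-y^2/2$.

(c) Take $g=d/(1+\sqrt m)$, so that $g\sqrt m=d-g$. Certifying $\alpha$ requires $\delta\le\alpha$. If $\bar\Phi(d-g)>\alpha$, then under offset $g$ the event $\bar r\le\alpha<r$ has probability more than $\delta$, a contradiction. Thus $\bar\Phi(d\sqrt m/(1+\sqrt m))\le\alpha$. ∎

In this limit, coming within 5% of the known-system margin takes 10 samples with clipping and at least 400 with any fixed-confidence method. The two factors reflect the classical difference between prediction intervals and tolerance intervals. Clipping reaches the smaller one from the generic GP bound alone. For moderate $\alpha$, the lower-order terms are not negligible.

### 6.2 A Model with Two Decisions

Clipping can improve the strategy as well as the bound. Fix $t\in(0,1/2)$ and consider three states.

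- At $s_1$, action 1 moves to $s_2$, but may instead reject with any probability at levels $\delta\le t$. Action 2 rejects with known probability $t^2$ and otherwise moves to $s_2$.
- State $s_2$ moves to $s_3$ with known probability $t$ and otherwise accepts.
- At $s_3$, action 1 accepts, but may instead reject with any probability at levels $\delta\le t$. Action 2 accepts or rejects with probability $1/2$ each.

At any fixed level above $t$, the robust optimum from $s_1$ uses action 1 twice, and its risk at level $t$ is $1$. At any other level, the optimum uses action 2 twice, and its risk at level $1$ is at least $t/2$. Every such strategy therefore has $\sup_\delta\delta R^\pi_\delta(s_1)\ge t/2$.

Clipping gives $V^*(s_3)=t$, $V^*(s_2)=t^2$ and $V^*(s_1)\le2t^2$. It avoids the poorly learned action at $s_1$ and uses it at $s_3$, where the alternative is worse. No single confidence level produces this strategy.

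## 7 Conclusion

Regression confidence and process noise can be merged into one valid number by clipping the future risk at the level of the model used. The resulting operator keeps the state space of the usual abstraction and has stationary optimal strategies. Its value is at most every fixed-confidence bound on that abstraction, and no sound monotone scalar rule has a better worst case. We have not treated the distance to the optimal strategy of the true system, which [1] also considers, and we have run no numerical benchmarks.

## References

[1] J. Jackson, L. Laurenti, E. Frew, M. Lahijanian. Strategy synthesis for partially-known switched stochastic systems. HSCC, 2021. arXiv:2104.02172.

[2] T. Badings, L. Romao, A. Abate, N. Jansen. Probabilities are not enough: Formal controller synthesis for stochastic dynamical models with epistemic uncertainty. AAAI, 2023.

[3] I. Gracia, L. Laurenti, M. Mazo Jr., A. Abate, M. Lahijanian. Temporal logic control for nonlinear stochastic systems under unknown disturbances. arXiv:2412.11343.

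[4] K. Kueffner, T. Meggendorfer, M. Weininger, P. Wienhöft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.

[5] C. Lu, H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856.

[6] L. Hewing, E. Arcari, L. Fröhlich, M. Zeilinger. On simulation and trajectory prediction with Gaussian process dynamics. arXiv:1912.10900.

[7] H. Xu, S. Mannor. Distributionally robust Markov decision processes. *Math. Oper. Res.* 37, 2012.

[8] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. ICML, 2026. arXiv:2602.03381.

[9] P. Grünwald. The e-posterior. *Phil. Trans. R. Soc. A* 381, 2023.

[10] I. Andrews, J. Chen. Certified decisions. arXiv:2502.17830.

[11] D. Iancu, M. Petrik, D. Subramanian. Tight approximations of dynamic risk measures. arXiv:1106.6102.

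[12] R. Sabbadin, H. Fargier, J. Lang. Towards qualitative approaches to multi-stage decision making. *Int. J. Approx. Reason.* 19, 1998.

[13] G. De Giacomo, M. Vardi. Linear temporal logic and linear dynamic logic on finite traces. IJCAI, 2013.

[14] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

[15] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[16] R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artif. Intell.* 122, 2000.
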